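# Listing Minimum Subgroup Descriptions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boley and Grosskreutz showed that a breadth-first algorithm lists a shortest description of every interesting subgroup of a dataset, at polynomial cost per equivalence class in the search space. Their proof determines the entire contents of the algorithm's queue. We give a shorter one that follows a single desired description and checks that neither pruning test can stop it. It covers the unchanged algorithm, with the same output order and the same time and space bounds, and it drops both of the additional requirements on the optimistic estimator. The same argument verifies a five-line algorithm that needs no queue and no closure operator.

## 1 Introduction

In subgroup discovery one looks for conjunctions of constraints that select a high-quality part of a dataset. Many conjunctions can select the same records, and a user needs only one of them, preferably a shortest. Boley and Grosskreutz [1] therefore posed the following task.

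*Problem 1.* *Given* a dataset, a quality function $q$, and a threshold $q^*$, *list* exactly one description, of minimum length, for each subgroup of quality at least $q^*$.

Their main theorem [1, Theorem 9] states that Algorithm 1 below solves this problem in lexicographical order, with time $O(n^2m^2)$ and space $O(nm)$ per equivalence class in the search space. Here $n$ is the number of attributes and $m$ the number of records. By contrast, they show that minimizing a single description is **NP**-hard. That separate result is not needed here.

*Results and Contribution* We reprove the main theorem from the definitions (Theorem 2). The original proof shows, by a minimal counterexample, that the canonical representative of every class in the search space enters the queue. This induction carries an invariant on the candidate sets. A second argument by contradiction then shows that nothing else enters.

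We do not determine what enters the queue. The algorithm builds a desired description from its subsets, and no such subset can fail a pruning test. As at most one description per class is kept, this already fixes the output. The argument needs neither an anti-monotone search space nor an estimator that depends only on the extension, both of which are required in [1]. Section 4 gives an instance that it covers and on which the intermediate claims of the original proof are false. Section 5 shows that if any algorithm with these guarantees will do, the analysis of the traversal order can be dropped as well.

*Prior Work* The proof in [1] is the only one for Algorithm 1 that we know of. We retain its observation on breadth-first order and its way of counting costs.

Our one lemma is a standard substitution argument, for which we claim no novelty. The case of deleting the least constraint is [1, Lemma 8]. Makhalova et al. [6, Proposition 2] prove the version without tie-breaking, for minimum generators of closed sets. The version for words underlies the Froidure–Pin algorithm for semigroups [3], whose verification in [5] again uses an invariant on the whole state of the enumeration. Generators chosen by a linear order also appear in [2].

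Showing that an optimal solution survives all pruning is the usual way to justify dominance rules in branch-and-bound [4]. The algorithm of Section 5 combines the insertion of one generator at a time, as in [8], with the deletion of dominated partial solutions, as in [7].

## 2 Basic Definitions

*Subgroup Descriptions* A **dataset** $\mathcal D$ consists of $m$ records over attributes $A_1,\dots,A_n$. A **constraint** has the form $(A_i=v)$ for a value $v$ that $A_i$ takes in the data. We fix an order $c_1<\dots<c_N$ on the set $\boldsymbol C$ of constraints, and note that $N\le nm$.

A **description** is a set $H\subseteq\boldsymbol C$. Its **extension** $\mathcal D[H]$ consists of the records that satisfy all its constraints, so
$$\mathcal D[H\cup H']=\mathcal D[H]\cap\mathcal D[H'].$$
Descriptions with equal extensions are **equivalent**, written $H\equiv H'$, and $[H]$ is the class of $H$.

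The **closure** $\sigma(H)$ is the set of constraints satisfied by all records in $\mathcal D[H]$. It contains $H$ and excludes no record of $\mathcal D[H]$, so it is equivalent to $H$. Hence $H\equiv H'$ if and only if $\sigma(H)=\sigma(H')$.

*Subgroup Quality* A **quality function** $q$ assigns real numbers to descriptions and is constant on each class. A description $H$, or its class, is **interesting** if $q(H)\ge q^*$. An **optimistic estimator** is any real function $\hat q$ with $\hat q(X)\ge q(H)$ whenever $X\subseteq H$. The **search space** of classes is
$$\mathcal S^{\equiv}=\{[H]:\hat q(H)\ge q^*\}.$$
In complexity bounds, $|\mathcal S^{\equiv}|$ is read as $1$ if the search space is empty. The analysis in [1] does not charge for evaluations of $q$ and $\hat q$. We allow each of them time and space $O(nm)$.

*Lexicographical Order* As in [1], distinct descriptions are compared by
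$$H\prec H'\iff |H|<|H'|\ \text{ or }\ \bigl(|H|=|H'|\text{ and }\max(H\,\Delta\,H')\in H'\bigr).$$
We also read a description as a **word** whose letters are its constraints in descending order. Where two such words of equal length first differ, the larger letter is the maximum of their symmetric difference. Thus $\prec$ sorts by length first and in dictionary order second. By convention, $c<\min\emptyset$ for every constraint $c$.

## 3 Canonical Descriptions and Breadth-First Traversal

This section contains the whole proof. We first name the descriptions to be listed.

**Definition 1 (Canonical Description).** *The $\prec$-least member of $[H]$ is denoted by $\mu(H)$. A description $H$ is **canonical** if $H=\mu(H)$.*

In particular, a canonical description has minimum length in its class.

**Lemma 1** *Every subset of a canonical description is canonical.*

*Proof.* Let $X\subseteq H$ and $R=H\setminus X$, and suppose that $F\equiv X$ with $F\prec X$. Then $F\cup R\equiv H$ and $|F\cup R|\le|H|$. If the lengths are equal, then $|F|=|X|$ and $F\cap R=\emptyset$, so $(F\cup R)\,\Delta\,H=F\,\Delta\,X$, whose maximum lies in $X\subseteq H$. In either case $F\cup R\prec H$, so $H$ is not canonical. □

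The following is the algorithm of [1], with its original line numbers. Only the notation differs.

---

**Algorithm 1** Inductive Minimum Representative Construction [1]

```
 1  Q ← empty queue;  V ← empty prefix tree
 2  enqueue (∅, σ(∅), C) on Q
 3  while Q is not empty do
 4      dequeue the front tuple (G, K, B)
 5      if q(K) ≥ q* then print G
 6      B' ← {c ∈ B \ K : c < min G and q̂(G ∪ {c}) ≥ q*}
 7      for each c ∈ B', in ascending order, do
 8          G' ← G ∪ {c}
 9          K' ← σ(G')
10          if K' ∉ V then
11              insert K' into V
12              enqueue (G', K', B') on Q
```

---

**Theorem 2 (Boley and Grosskreutz [1, Theorem 9])** *Algorithm 1 prints $\mu(H)$ exactly once for each interesting class $[H]$, prints nothing else, and prints in $\prec$-ascending order. It uses time $O(|\mathcal S^{\equiv}|\,n^2m^2)$ and space $O(|\mathcal S^{\equiv}|\,nm)$.*

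*Proof.* Call $G$ *kept* if a tuple $(G,K,B)$ is ever enqueued. In that case $K=\sigma(G)$, so line 5 prints $G$ precisely if it is interesting.

*Order.* Line 8 appends a letter to a kept word, its parent. Because of the queue, shorter words are generated before longer ones. Words of equal length are generated in the order of their parents, and then of their last letters. By induction on the length, this is dictionary order. So descriptions are generated and printed in strictly $\prec$-ascending order, and the algorithm terminates.

*Completeness.* Let $H$ be canonical and interesting.

- At a prefix $P$ of $H$, line 6 drops no later letter $c$ of $H$. Indeed, $c<\min P$ and $\hat q(P\cup\{c\})\ge q(H)\ge q^*$, while $c\in\sigma(P)$ would make $P\cup\{c\}$ equivalent to the shorter $P$, contrary to Lemma 1.
- Line 10 rejects no prefix of $H$. A rejected prefix would be equivalent to an earlier, hence smaller, description, again contrary to Lemma 1.

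Starting from $\emptyset$ with all of $\boldsymbol C$ available, the algorithm therefore keeps one prefix of $H$ after another, up to $H$ itself.

*Non-redundancy.* By line 10, the non-empty kept descriptions are pairwise inequivalent. None is equivalent to $\emptyset$, since line 6 chose its first letter outside $\sigma(\emptyset)$. So each class has at most one kept member. By completeness, that of an interesting class is the canonical one, and the output is as claimed.

*Cost.* Every non-empty kept description passed the $\hat q$ test, so at most $|\mathcal S^{\equiv}|+1$ descriptions are kept. Store sets of constraints as $N$-bit vectors and $V$ as a binary prefix tree. Each kept description then takes space $O(N)$ and causes at most $N$ estimates, closure computations, lookups and insertions. Each of these takes time $O(nm)$. For the closure of $G'$ this follows by counting: a record lies in $\mathcal D[G']$ exactly if $|G'|$ of the $n$ constraints it satisfies belong to $G'$, and a constraint lies in $\sigma(G')$ exactly if it occurs $|\mathcal D[G']|$ times among those records. Both bounds follow from $N\le nm$. □

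## 4 Search Spaces without Anti-Monotonicity

The proof in [1] passes through two claims, its properties (ii) and (iii). Together they say that the kept descriptions are exactly the canonical members of the classes in $\mathcal S^{\equiv}$. This is more than the theorem needs, and it can fail when $\{H:\hat q(H)\ge q^*\}$ is not **anti-monotone**, i.e., not closed under taking subsets.

**Construction 1** *Take one attribute, three records with values $1,2,3$, and constraints $c_i=(A_1=i)$. Let $q$ be $1$ on $\{c_3\}$ and $0$ elsewhere. Let $\hat q$ be $0$ on $\{c_1\}$ and $1$ elsewhere. Set $q^*=1$.*

Both functions depend only on the extension, and $\hat q$ is an optimistic estimator. Yet $\{c_1,c_2\}$ passes the $\hat q$ test and $\{c_1\}$ does not. So anti-monotonicity is a real additional assumption, although [1] describes it as a consequence of the definition. It does hold for the estimator used in the experiments there.

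On this instance Algorithm 1 keeps $\emptyset$, $\{c_2\}$, $\{c_3\}$ and $\{c_2,c_3\}$. The class with empty extension belongs to $\mathcal S^{\equiv}$, but its canonical member $\{c_1,c_2\}$ is not kept, and its non-canonical member $\{c_2,c_3\}$ is. Thus (ii) and (iii) both fail. The output $\{c_3\}$ is nevertheless correct, as Theorem 2 guarantees.

Property (ii) also asserts that the candidate set $B$ of $G$ contains every $c<\min G$ for which $G\cup\{c\}$ lies in the search space. This needs a small repair even under the assumptions of [1]: if all records satisfy $c_1$, then line 6 removes $c_1$ at once, and no later tuple has it as a candidate. The issue does not arise in our proof, which follows only the letters of one canonical description.

## 5 Constraint-Wise Representative Construction

In the completeness argument, the traversal order served only to ensure that the smaller of two equivalent descriptions wins. An algorithm can instead compare them directly.

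---

**Algorithm 2** Constraint-Wise Construction

```
1  L ← {∅}
2  for i = 1, …, N do
3      L ← L ∪ {G ∪ {c_i} : G ∈ L and q̂(G ∪ {c_i}) ≥ q*}
4      among members of L with equal extension, retain only the ≺-least
5  print the interesting members of L in ≺-ascending order
```

---

**Theorem 3** *Algorithm 2 has all the properties stated in Theorem 2.*

*Proof.* Let $H$ be canonical and interesting. Every subset of $H$ passes the test in line 3 and, by Lemma 1, cannot be deleted in line 4. So $L$ contains $H\cap\{c_1,\dots,c_i\}$ after round $i$. At the end it contains $H$ and, by line 4, no other member of $[H]$.

The list never has more than $2(|\mathcal S^{\equiv}|+1)$ members. With a prefix tree on the extensions, each member takes space $O(nm)$, and time $O(nm)$ in each of the $N\le nm$ rounds. For line 5, radix sort the bit vectors with $c_N$ most significant, and then sort stably by length. This sorting takes time $O(|\mathcal S^{\equiv}|\,N)$. □

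Unlike Algorithm 1, this algorithm prints nothing until its search is finished.

## 6 Conclusion

*Discussion* Two choices shorten the proof. First, substitution is applied to all subsets of a canonical description, not only to its prefixes, so one lemma disposes of both redundancy tests. Second, only interesting descriptions are followed. All other kept descriptions merely have to be counted, and for that it is enough that they are pairwise inequivalent members of the search space.

*Future Work* Both algorithms store data for every class they retain. Our argument does not show whether exact minimum representatives can be listed in comparable time with space polynomial in $n$ and $m$.
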